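# Admissible Disturbance Bounds in Lossless Power Systems Can Approximate Any Compact Down-Closed Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who limits the disturbance magnitude at each bus needs to know which vectors of limits keep the grid synchronized and its frequencies within bounds. For the linearized swing equations these vectors form a polytope, and small-gain analysis certifies a convex set of them for the nonlinear equations. We show that, in the lossless nonlinear model with governors, the exact set can approximate any nonempty compact down-closed set. This holds for radial grids with suitably chosen parameters and arbitrarily small line angles. Up to a dilation, it also holds for meshed grids with identical lines, identical load damping and one prescribed generator. Moreover, a path of five buses can make every convex certificate conservative by an arbitrarily large factor. The constructions are worst cases, and they use large graphs or parameters of very different sizes.

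## I. Introduction

Wind farms and large fluctuating loads disturb a power grid at many buses at once. A practical way to manage them is to assign each bus a bound on the magnitude of its disturbance. The bounds compete with one another, since a larger allowance at one bus may require a smaller one elsewhere. The robustness of the grid is therefore described by a set of admissible vectors of bounds.

Lee, Aolaritei, Vu and Turitsyn [1] studied such element-wise bounds for the nonlinear swing equations under frequency constraints. They certified a convex set of bounds by a small-gain argument, used it to compute a limit for each bus, and reported little conservatism on test cases. Convexity gives a useful allocation rule: if two buses have certified individual limits, then both may use half of their limits simultaneously. We ask whether the grid itself obeys a rule of this kind and, more generally, which shapes its exact admissible set can take.

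The related work falls into three groups. The first estimates disturbance limits or safe states through Lyapunov functions and invariant sets [2]–[4] or, for a single periodic load, through expansions of the forced orbit [5]. These works analyze a given grid and do not classify the possible trade-offs between buses. The second group concerns steady states. Sets of feasible injections can be non-convex [6], and lossless power flow can encode hard combinatorial problems [7], although synchronization on a radial lossless network is decided by linear inequalities [8]. A static counterpart of our question was studied for gas networks, where the set of feasible nodal bookings can be non-convex [9]. The third group concerns the expressive power of physical networks. Scellier and Mishra [10] proved that circuits of resistors, diodes, sources and amplifiers approximate every continuous function. To our knowledge, the possible shapes of the dynamic admissible set have not been determined.

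In this paper we determine them up to an arbitrarily small error. Our radial constructions use combination resonance, a classical effect [12] that is known in power systems as nonlinear modal interaction [13]. We turn it into a threshold test using the sharp cutoff of the Bessel sidebands in frequency modulation [14]. Our meshed construction uses Cybenko's duality argument [11] and, as in [10], weak coupling between successive layers. Subdivided lines take the place of amplifiers.

There are three contributions. First, every nonempty compact down-closed set is approximated by the admissible set of a radial grid with suitable parameters (Theorem 1). The line angles stay arbitrarily small, even along the trajectories that we use to violate the frequency limit. Second, up to a dilation, the same sets are obtained by choosing only the graph, with identical lines, identical load damping and one prescribed generator (Theorem 2). There, constant disturbances cause loss of synchronism. Third, a suitably tuned five-bus path can fail when two buses use an arbitrarily small fraction of their individual limits (Theorem 3). These results do not contradict the certificate of [1], and they do not assert that typical grids behave in this way.

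Section II states the model and the problem, and Section III collects three lemmas. Sections IV and V treat radial grids and grids with identical lines. Section VI presents the five-bus system, and Section VII concludes.

## II. System Model and Problem Formulation

### A. Power System Model

We use the model of [1]. A grid is a connected simple graph with a nonempty set $\mathcal G$ of generators and a set $\mathcal L$ of load buses. Its dynamics are

$$
\begin{aligned}
M_i\ddot\delta_i+D_i\dot\delta_i+\sum_{l\sim i}\phi_{il}\sin(\delta_i-\delta_l)&=p_i, && i\in\mathcal G,\\
T_i\dot p_i+p_i+\dot\delta_i/R_i&=P_i+u_i, && i\in\mathcal G,\\
D_i\dot\delta_i+\sum_{l\sim i}\phi_{il}\sin(\delta_i-\delta_l)&=P_i+u_i, && i\in\mathcal L.
\end{aligned}\tag{1}
$$

The parameters $M_i,D_i,T_i,R_i,\phi_{il}$ are positive. We call $\dot\delta_i$ the frequency of bus $i$. For adjacent buses, the real number $\delta_i-\delta_l$ is a *line angle*. The system starts at an equilibrium whose line angles lie in $(-\pi/2,\pi/2)$.

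The disturbance is measurable and vanishes outside $k$ marked buses, called *ports*. We write $\|h\|=\sup_t|h(t)|$ and $|u|_\infty=(\|u_1\|,\dots,\|u_k\|)$. Inequalities and moduli of vectors are taken element-wise, and $\mathrm j=\sqrt{-1}$.

### B. Problem Formulation

**Definition 1 (Admissible set).** Given a frequency limit $\bar y>0$, the set $\mathcal U$ consists of all $\bar u\in\mathbb R_+^k$ such that, over all disturbances with $|u|_\infty\le\bar u$,

- (i) the line angles are uniformly bounded, and
- (ii) $\|\dot\delta_i\|\le\bar y$ for every generator $i$.

**Definition 2 (Down-closed set).** A set $S\subset\mathbb R_+^k$ is down-closed if $0\le x'\le x$ and $x\in S$ imply $x'\in S$. We write $S^\varepsilon$ for the set of points of $\mathbb R_+^k$ at $\ell^\infty$-distance at most $\varepsilon$ from $S$.

**Remark 1.** The set $\mathcal U$ contains $0$ and is down-closed. It is also bounded. Indeed, take $u\equiv\bar u\in\mathcal U$, add all the equations (1), and average over time to obtain
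$$\sum_i\bar u_i\le\bar y\Big(\sum_{i\in\mathcal G\cup\mathcal L} D_i+\sum_{i\in\mathcal G}1/R_i\Big).$$

**Problem formulation.** Determine which compact sets can be approximated arbitrarily well, in Hausdorff distance, by admissible sets.

By Remark 1, such a set must be nonempty and down-closed. We will show that there is no other restriction.

**Remark 2 (Scalings).** Multiplying $M,D,1/R,\phi,P$ by $c>0$ multiplies all powers, and hence $\mathcal U$, by $c$. Replacing $(M,D,T,R)$ by $(M/c^2,D/c,T/c,cR)$ speeds up time and multiplies all frequencies by $c$. Neither operation changes the range of the line angles.

## III. Definitions and Preliminaries

From now on, $S\subset\mathbb R_+^k$ is nonempty, compact and down-closed, $\varepsilon>0$, and $0<\theta\le1$. The first lemma reduces the complement of $S^\varepsilon$ to the finite set
$$B=(S^\varepsilon\setminus S)\cap\varepsilon\mathbb Z^k .$$

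**Lemma 1.** Every $x\in\mathbb R_+^k\setminus S^\varepsilon$ satisfies $x\ge b$ for some $b\in B$. Moreover, there is $\kappa\in(0,1)$ such that, for every $x\in S$ and $b\in B$, some index $i$ satisfies $x_i<\kappa b_i$.

*Proof.* Rounding $x\notin S^\varepsilon$ down to $\varepsilon\mathbb Z^k$ gives a point outside $S$. Descend from it to $0\in S$ by lattice steps. The last point outside $S$ belongs to $B$. For the second claim, choose $\kappa$ so close to $1$ that $\kappa b\notin S$ for all $b\in B$. Since $S$ is down-closed, no $x\in S$ satisfies $x\ge\kappa b$. ∎

The second lemma describes a lightly damped oscillator. Define
$$\langle h\rangle_{\eta,\Omega}(t)=\eta\int_0^te^{-\eta(t-s)}e^{-\mathrm j\Omega s}h(s)\,ds .$$
This function is bounded by $\|h\|$, and its derivative is bounded by $2\eta\|h\|$.

**Lemma 2.** Fix $\Omega>0$ and let $0<\eta\le1$.

(i) Suppose that $x,y$ start at zero and satisfy
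$$\dot x=y+d,\qquad \dot y=-2\eta y-(\Omega^2+\eta^2)x+g .$$
Then $\zeta=y+(\eta+\mathrm j\Omega)x$ equals $\eta^{-1}e^{\mathrm j\Omega t}\langle g+(\eta+\mathrm j\Omega)d\rangle_{\eta,\Omega}$.

(ii) If $\nu\ne\Omega$ is real and $C$ is bounded and Lipschitz, then
$$\|\langle Ce^{\mathrm j\nu t}\rangle_{\eta,\Omega}\|\le\frac{2\eta\|C\|+\|\dot C\|}{|\nu-\Omega|}.$$

(iii) If $h$ is real, then $\|\langle h\rangle_{\eta,\Omega}\|\le(2/\pi+O(\eta))\|h\|$. For $h=\operatorname{sign}\cos\Omega t$, we have $\langle h\rangle_{\eta,\Omega}=\frac2\pi(1-e^{-\eta t})+O(\eta)$.

*Proof.* Part (i) follows from $\dot\zeta=(\mathrm j\Omega-\eta)\zeta+g+(\eta+\mathrm j\Omega)d$. Part (ii) is an integration by parts. For (iii), note that
$$|\langle h\rangle_{\eta,\Omega}(t)|\le\|h\|\max_\psi\ \eta\int_0^te^{-\eta(t-s)}|\cos(\Omega s+\psi)|\,ds .$$
The functions $|\cos(\Omega s+\psi)|-2/\pi$ and $e^{-\mathrm j\Omega s}\operatorname{sign}\cos\Omega s-2/\pi$ have uniformly bounded primitives. Integration by parts gives both claims. ∎

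The third lemma provides nearly linear connections.

**Definition 3 (Spring).** A spring of stiffness $\sigma$ and length $N$ is a path of $N$ lines with $\phi=N\sigma$ and zero initial line angles. Its interior buses are undisturbed loads with $P=0$ and $D=N^{-2}$. Its *extension* $\Delta$ is the angle difference between its end buses.

**Lemma 3.** Fix $\sigma,Z>0$. Consider any initial time interval on which the extension and the two end frequencies are bounded by $Z$ in modulus. On this interval, every line angle of the spring is $O(1/N)$ and every line flow is $\sigma\Delta+O(1/N)$ as $N\to\infty$. The constants depend only on $\sigma$ and $Z$.

*Proof.* While the line angles lie in $(-\pi/2,\pi/2)$, the interior frequencies $\nu_l$ satisfy
$$D\dot\nu_l=c_l(\nu_{l-1}-\nu_l)+c_{l+1}(\nu_{l+1}-\nu_l),\qquad c_l(t)>0 .$$
They start at zero, so $|\nu_l|\le Z$ by the maximum principle. Consecutive flows thus differ by at most $Z/N^2$, and any two flows differ by at most $Z/N$. The mean $\Delta/N$ lies between the smallest and the largest line angle. Hence every flow is within $Z/N$ of $N\sigma\sin(\Delta/N)$. This gives both estimates, and for large $N$ it prevents the line angles from reaching $\pm\pi/2$. ∎

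## IV. Admissible Sets of Radial Grids

In our radial grid, each port converts its disturbance into an oscillation at its own frequency. A hub adds these oscillations, and load buses attached to the hub distort the sum. For each $b\in B$, a generator is tuned to a combination tone that is strong when the amplitudes equal $b$ and weak when they lie in $S$.

### A. Design of the Nonlinearity

Fix rationally independent numbers $\omega_1,\dots,\omega_k\ge1$, and put $r=\frac13\sin\theta$. For a continuous function $\Psi$ on $[-r,r]$, for $m\in\mathbb Z^k$, and for $A\in\mathbb C^k$ with $\sum_i|A_i|\le r$, define
$$c_m(\Psi;A)=\frac1{(2\pi)^k}\int_{[0,2\pi]^k}\Psi\Big(\sum_i\operatorname{Re}(A_ie^{\mathrm j\psi_i})\Big)e^{-\mathrm jm\cdot\psi}\,d\psi .$$
This coefficient is continuous in $A$, linear in $\Psi$, and bounded by $\max|\Psi|$.

**Lemma 4.** Suppose that $\sum_ix_i\le r/2$ on $S^\varepsilon$. There are $\lambda\in(2/\varepsilon)\mathbb N$, $\gamma>0$, and a finite sum
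$$\Psi(v)=\sum_{l\ge1}w_l\big[\arcsin(s_l+v)-\arcsin s_l\big],\qquad w_l>0,\quad\sum_{l\ge1}w_l\le\tfrac13,\quad|s_l|\le r,$$
such that, for all $b\in B$ and with $\Omega_b=\lambda b\cdot\omega$,
$$\max_{|A|\in S}\ \Omega_b^2|c_{\lambda b}(\Psi;A)|<\gamma<\min_{|A|=b}\ \Omega_b^2|c_{\lambda b}(\Psi;A)| .\tag{2}$$

*Proof.* The vector $m=\lambda b$ is nonzero and has even entries. Hence $c_m$ vanishes on constants. Shifting every $\psi_i$ by $\pi$ shows that it also vanishes on odd functions.

We first obtain (2) for the function $\cos\lambda v$. The Jacobi–Anger expansion gives
$$|c_m(\cos\lambda v;A)|=\prod_i|J_{m_i}(\lambda|A_i|)| .$$
We use the following facts about Bessel functions of integer order $n\ge0$ [15]:

- $|J_n|\le1$ on $\mathbb R$, and $J_0(0)=1$.
- $n^{1/3}J_n(n)$ has a positive limit (Cauchy's formula).
- For each $\kappa<1$ there is $c>0$ such that $|J_n(x)|\le e^{-cn}$ for $0\le x\le\kappa n$ (Kapteyn's inequality).

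If $|A|\in S$, Lemma 1 gives an index with $\lambda|A_i|<\kappa m_i$, and then $m_i\ge\lambda\varepsilon$. The product is therefore at most $e^{-c\varepsilon\lambda}$. If $|A|=b$, the product is at least a constant times $\lambda^{-k/3}$ for large $\lambda$. The ratios of the $\Omega_b$ do not depend on $\lambda$. Thus (2) holds for $\cos\lambda v$, for some large $\lambda$ and some $\gamma>0$.

Let $E_s(v)$ be the even part of $v\mapsto\arcsin(s+v)$. Since $E_{-s}=-E_s$, the nonnegative combinations of the $E_s$ with $|s|\le r$ form a linear space. We claim that it is dense in the even continuous functions on $[-r,r]$.

Otherwise, by the Hahn–Banach theorem, a nonzero even signed measure $\nu$ satisfies $\int\arcsin(s+v)\,d\nu(v)=0$ for $|s|\le r$. Differentiation and analytic continuation give
$$\int\big(1-(s+v)^2\big)^{-1/2}d\nu(v)=0\qquad\text{for }|\operatorname{Re}s|<1-r .$$
Let $\nu_n=\int v^n\,d\nu$ be the first nonzero moment. For large $z$ in the upper half-plane, $(1-z^2)^{-1/2}=\mathrm jz^{-1}(1-z^{-2})^{-1/2}$. Expanding in $v$ shows that the integral is asymptotic to $\mathrm j(-1)^n\nu_ns^{-n-1}$ as $s\to\mathrm j\infty$. This contradiction proves the claim.

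Now approximate $\cos\lambda v$ by $\sum w_lE_{s_l}$ closely enough to preserve the strict inequalities (2). Finally, multiply $\gamma$ and all the $w_l$ by a small common factor. ∎

### B. Realization by a Radial Grid

**Theorem 1.** For every $S,\varepsilon,\theta$ and every $\bar y>0$, there is a grid (1) whose graph is a tree, with $k$ generators as ports, such that:

- (a) If $|u|_\infty\in S$, then all generator frequencies stay in $[-\bar y,\bar y]$ and all line angles stay in $[-\theta,\theta]$.
- (b) If $\bar u\in\mathbb R_+^k\setminus S^\varepsilon$, then some disturbance with $|u|_\infty\le\bar u$ violates the frequency limit, while all line angles stay in $[-\theta,\theta]$.

In particular, $S\subset\mathcal U\subset S^\varepsilon$.

*Proof.* Let $\rho>0$ be small. We prove the statement for one particular frequency limit and for the normalized disturbances
$$\tilde u_i=\frac{2\omega_i}{\pi\rho^2}\,u_i .$$
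This suffices: apply that version to $c\operatorname{diag}(\omega)S$ with tolerance $c\varepsilon$, and use $\omega_i\ge1$ and Remark 2. By taking $c$ small, we may also assume the hypothesis of Lemma 4.

*Construction.* Take the data of Lemma 4 and put $w_0=1-\sum_{l\ge1}w_l\ge2/3$.

- The *hub* is a load bus with angle $\delta_0$, damping $\rho w_0$ and injection $\sum_{l\ge1}w_ls_l$.
- *Leaf* $l$ is a load bus with damping $\rho w_l$ and injection $-w_ls_l$. It is joined to the hub by a line with $\phi=w_l$.
- *Port* $i$ is a generator with $M=\rho^4$ and $D=2\rho^2M$. It is joined to the hub by a spring of stiffness $M(\omega_i^2+\rho^4)$.
- *Detector* $b\in B$ is a generator with $M=\rho^8$ and $D=2\rho^5M$. It is joined to the hub by a spring of stiffness $M(\Omega_b^2+\rho^{10})$.

All springs have length $N$, and all generators have $P=0$, $T=\rho$ and $R=N$. Let $\chi_l$ be the hub angle minus the angle of leaf $l$. At the equilibrium, $\chi_l=\arcsin s_l$ and all other line angles vanish.

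Put $q_l=\sin\chi_l-s_l$ and $X=\sum_{l\ge1}w_l(\chi_l-\arcsin s_l)$. Let $f$ be the total flow from the springs into the hub. Leaf $l$ has frequency $q_l/\rho$, and therefore
$$\rho w_0\dot\delta_0=f-\sum_{l\ge1}w_lq_l,\qquad\dot X=\dot\delta_0-f/\rho .\tag{3}$$

Let $|\tilde u|_\infty\in S^\varepsilon$. Consider the maximal initial interval on which $|f|<r$, all $|q_l|<r$, and all generator frequencies and spring extensions are below $\rho^{-7}$ in modulus. On this interval, $|\chi_l|<\theta$ and $|\dot\delta_0|\le1/\rho$.

By Lemma 3, we can choose $N=N(\rho)$ so that the line angles of the springs are below $\theta$, and their flow errors and the terms $\dot\delta/R$ are at most $\rho^9$. The governor equation then gives $p=O(\rho^2)$ at the ports and $p=O(\rho^9)$ at the detectors. All estimates below are uniform in time and in the disturbance.

*Step 1: the ports.* Put $x=M(\delta_i-\delta_0)$ and $y=M\dot\delta_i+Tp_i$. Adding the swing and governor equations gives the system of Lemma 2(i), with
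$$\eta=\rho^2,\qquad\Omega=\omega_i,\qquad d=-Tp_i-M\dot\delta_0=O(\rho^3),\qquad g=u_i+O(\rho^3).$$
Hence $A_i:=-\mathrm j\omega_ie^{-\mathrm j\omega_it}\zeta$ satisfies
$$A_i=-\mathrm j\tfrac\pi2\big\langle\tilde u_i+O(\rho)\big\rangle_{\rho^2,\omega_i},\qquad|A_i|\le\|\tilde u_i\|+O(\rho),\qquad\dot A_i=O(\rho^2).\tag{4}$$
The frequency of the port and the extension of its spring are $O(\rho^{-4})$. Since $\omega_i^2x=\operatorname{Re}(A_ie^{\mathrm j\omega_it})$, the ports deliver the flow $F+O(\rho^4)$ to the hub, where
$$F=\sum_i\operatorname{Re}(A_ie^{\mathrm j\omega_it}),\qquad|F|\le r/2+O(\rho),\qquad\dot F=O(1).$$

*Step 2: a first bound on the detectors.* Put $x=\delta_b-\delta_0+X$ and $y=\dot\delta_b$. By (3), Lemma 2(i) applies with
$$\eta=\rho^5,\qquad\Omega=\Omega_b,\qquad d=-f/\rho,\qquad g=\Omega_b^2X+O(\rho).\tag{5}$$
Since $f$ and $X$ are bounded, the frequency and the extension are $O(\rho^{-6})$. The flow in the detector's spring is thus $O(\rho^2)$, and $f=F+O(\rho^2)$.

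*Step 3: the leaves.* The errors $e_l=q_l-F$ start at zero. By (3),
$$\rho\dot e_l=-\cos\chi_l\Big(e_l+\frac1{w_0}\sum_{n\ge1}w_ne_n\Big)+O(\rho).$$
Here $\cos\chi_l>1/2$ and $\sum_{n\ge1}w_n/w_0\le1/2$. The largest $|e_l|$ therefore decreases whenever it exceeds a fixed multiple of $\rho$. It follows that
$$q_l=F+O(\rho),\qquad X=\Psi(F)+O(\rho).$$
For small $\rho$, Steps 1–3 strictly improve every bound that defines the interval. The interval is thus $[0,\infty)$, and all line angles stay in $[-\theta,\theta]$.

*Step 4: the detector frequencies.* Since $\lambda b$ has even entries, $\Omega_b\ne\pm\omega_i$. Lemma 2(ii) and (4) give $\langle f/\rho\rangle_{\rho^5,\Omega_b}=O(\rho)$. By (5),
$$\rho^5\dot\delta_b=\Omega_b^2\operatorname{Re}\big(e^{\mathrm j\Omega_bt}\langle\Psi(F)\rangle_{\rho^5,\Omega_b}\big)+O(\rho).$$
For a polynomial $\Pi$, there is a finite expansion
$$\Pi(F)=\sum_mc_m(\Pi;A(t))\,e^{\mathrm j(m\cdot\omega)t},$$
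whose coefficients are bounded and have derivatives $O(\rho^2)$. By rational independence and Lemma 2(ii), the terms with $m\ne\lambda b$ contribute $O(\rho^2)$ to the average. Approximating $\Psi$ uniformly by polynomials, we obtain, as $\rho\to0$,
$$\rho^5\dot\delta_b=\Omega_b^2\operatorname{Re}\big(e^{\mathrm j\Omega_bt}\langle c_{\lambda b}(\Psi;A)\rangle_{\rho^5,0}\big)+o(1).\tag{6}$$

Set $\bar y=\gamma\rho^{-5}$. For small $\rho$, the ports respect this limit by Step 1. If $|\tilde u|_\infty\in S$, then $|A(t)|$ stays within $O(\rho)$ of $S$, by (4) and down-closedness. The detectors then respect the limit by (2) and (6). This proves (a).

For $b\in B$, take $\tilde u_i=b_i\operatorname{sign}\cos\omega_it$. Lemma 2(iii) gives $A(t)=-\mathrm jb+O(\rho)$ for all large $t$. By (2) and (6), detector $b$ exceeds the limit. Lemma 1 now gives (b). ∎

As a consequence, the groups of buses that can safely fluctuate together may be prescribed at will.

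**Corollary 1.** Let $\mathcal F$ be a nonempty family of subsets of $\{1,\dots,k\}$ that is closed under taking subsets, and let $\varepsilon,\bar y>0$. There is a radial grid such that $\mathbf 1_I\in\mathcal U$ for all $I\in\mathcal F$, and $\varepsilon\mathbf 1_I\notin\mathcal U$ for all $I\notin\mathcal F$.

*Proof.* Apply Theorem 1 to $S=\bigcup_{I\in\mathcal F}[0,\mathbf 1_I]$ with tolerance $\varepsilon/2$. If $I\notin\mathcal F$, every point of $S$ vanishes at some index of $I$. Hence $\varepsilon\mathbf 1_I$ is at distance at least $\varepsilon$ from $S$. ∎

**Remark 3.** On a tree, the synchronous frequency and the steady line flows are affine functions of a constant disturbance (see [8]). Steady-state limits on the frequency and on the line angles therefore define a polyhedron. The shapes in Theorem 1 arise from the dynamics.

## V. Admissible Sets of Grids with Identical Lines

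The previous construction tunes the machines. We now fix the components and choose only the graph. The load network will compute a function of the disturbance and produce it as the angle between the two neighbors of a generator. When this angle is close to $\pi$, the generator cannot export its power.

### A. Approximation by Power Flows

Put $\alpha=\theta/4$ and $Q=[-\alpha,\alpha]^k$.

**Definition 4 (Core).** A core consists of a simple graph $H$, an integer $N\ge2$, and smooth bus angles $\Theta_v(\xi)$, $\xi\in Q$. The graph has *terminals* $0,1,\dots,k$ and two further vertices $+$ and $-$. These $k+3$ vertices are pairwise nonadjacent, and every component contains a terminal. The angles satisfy:

- (i) $\Theta(0)=0$, $\Theta_0=0$, and $\Theta_i=N\xi_i$ for $1\le i\le k$.
- (ii) $\sum_{v'\sim v}\sin(\Theta_v-\Theta_{v'})=0$ at every nonterminal vertex $v$.
- (iii) All line angles lie in $[-3\alpha,3\alpha]$.

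The *response* of the core is the function $\Theta_+-\Theta_-$.

**Lemma 5.** Every odd continuous function $G:Q\to\mathbb R$ is a uniform limit of responses of cores.

*Proof.* For integers $w_0\ge1$ and $w_1,\dots,w_k\ge0$, let
$$g_w(\xi)=\arg\Big(w_0+\sum_{i=1}^kw_ie^{\mathrm j\xi_i}\Big)\in[-\alpha,\alpha].$$
We first show that these functions span a dense subspace of the odd continuous functions. Suppose that an odd signed measure $\nu$ annihilates them. By continuity, it annihilates $\operatorname{Im}\log(1+\sum a_ie^{\mathrm j\xi_i})$ for all small $a\ge0$. For $m\ne0$, the coefficient of $a^m$ in this function is a nonzero multiple of $\sin(m\cdot\xi)$. As $\nu$ is odd, we get $\int e^{\mathrm jm\cdot\xi}\,d\nu=0$ for all integer vectors $m\ge0$.

The series $e^{-\mathrm j\xi_i}=\sum_{n\ge0}(1-e^{\mathrm j\xi_i})^n$ converges uniformly on $Q$, so the same holds for all $m\in\mathbb Z^k$. The Stone–Weierstrass theorem gives $\nu=0$, which proves density.

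We may use rational coefficients, repeat terms, and add copies of $g_{(1,0,\dots,0)}=0$. Thus $G$ is approximated by a function of the form
$$N\Big(\frac1n\sum_{l=1}^ng_l^+-\frac1n\sum_{l=1}^ng_l^-\Big),\tag{7}$$
where $N\ge2$ is an integer and each $g_l^\pm$ is some $g_w$.

For each term $g_l^\pm=g_w$, create a vertex. Join it to terminal $i$ by $w_i$ parallel lines, and to the vertex $\pm$ by a path of $L$ lines. Give terminal $i$ the angle $\xi_i$, with $\xi_0=0$, and let the angles vary linearly along each path. If the created vertex has angle $a_l^\pm$ and the vertex $\pm$ has angle $a^\pm$, the balance equations are
$$\sum_{i=0}^kw_i\sin(a_l^\pm-\xi_i)+\sin\frac{a_l^\pm-a^\pm}{L}=0,\qquad\sum_{l=1}^nL\sin\frac{a_l^\pm-a^\pm}{L}=0 .$$
They extend smoothly to $1/L=0$. There they are solved by $a_l^\pm=g_l^\pm$ and $a^\pm=\frac1n\sum_lg_l^\pm$, and the Jacobian is triangular with nonzero diagonal. By the implicit function theorem and the compactness of $Q$, for large $L$ there is a smooth solution uniformly close to this one. It vanishes at $\xi=0$, and its line angles are at most $3\alpha$ in modulus.

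Finally, subdivide every line into $N$ lines, multiply the old bus angles by $N$, and interpolate linearly. The line angles and the balance equations are unchanged. The result is a core whose response is as close as desired to (7). ∎

### B. Realization under Time-Varying Disturbances

**Theorem 2.** Fix a line parameter $\phi>0$, a load damping $D_L>0$, generator parameters $M,D,T,R>0$, and a generation level $0<P<2\phi$. For every $S,\varepsilon,\theta$ and every $\bar y>0$, there are $\Lambda>0$ and a grid (1) with these parameters on all lines and buses. It has one generator, two loads that each consume $P/2$, no other scheduled injections, and $k$ load buses as ports. It satisfies:

- (a) If $|u|_\infty\in\Lambda S$, then the generator frequency stays in $[-\bar y,\bar y]$ and every line angle stays within $\theta$ of its initial value.
- (b) If $\bar u\in\mathbb R_+^k\setminus\Lambda S^\varepsilon$, then some constant disturbance with $0\le u\le\bar u$ makes the line angles at the generator tend to infinity.

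In particular, $\Lambda S\subset\mathcal U\subset\Lambda S^\varepsilon$.

*Proof.* By Remark 2, assume $\phi=D_L=1$. Since $\Lambda$ is free, assume also that $S^\varepsilon\subset[0,\frac12\sin\alpha]^k$.

The points $\pm\arcsin b$, $b\in B$, are distinct and lie outside the symmetric compact set $\{\xi\in Q:|\sin\xi|\in S\}$. Hence there is an odd continuous function $G$ that vanishes on this set and equals $\pi$ at each $\arcsin b$. Let $\tau_0>0$ be small in terms of $\theta$, $\bar y$ and the generator data. By Lemma 5, choose a core $H$ whose response is within $\tau_0$ of $G$. Let $h$ be its number of lines.

*Construction.* We choose, in this order, a small $\tau\in(0,\tau_0)$, an integer $L\ge h/\tau$, and large integers $n$ and $K$.

1. Add to $H$, for each $i\ge1$, a set of $L$ new paths of $N$ lines from terminal $i$ to terminal $0$. Extend $\Theta$ linearly along them. Let $h_1$ be the number of vertices of the resulting graph.
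2. Take $n$ copies of this graph, glued at the terminals and at $+$ and $-$. Put $\Lambda=nL$.
3. Attach $K_i=K$ leaves to each terminal $i\ge1$, and $K_0=K^2$ leaves to terminal $0$.
4. Join the generator to $+$ and $-$, and let each of these two buses consume $P/2$.

The ports are the terminals $1,\dots,k$. At the equilibrium, all load angles are zero and the generator angle is $\delta_g=\arcsin(P/2)$. Let $|u|_\infty\in\Lambda S^\varepsilon$. The constants in $O(1/K)$ below may depend on all choices made before $K$, but not on time or on $u$.

*Step 1: the terminals.* By symmetry, the leaves of a terminal move together, and all $n$ copies have the same state. Let $I_i$ be the flow from terminal $i$ into the copies. It is bounded independently of $K$. Let $\sigma_i$ be the mean angle of the terminal and its leaves, and let $\beta_i$ be the line angle to a leaf. With $u_0=0$,
$$(K_i+1)\dot\sigma_i=u_i-I_i,\qquad\dot\beta_i=u_i-I_i-(K_i+1)\sin\beta_i .$$
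Thus $\beta_i$, $\delta_i-\sigma_i$ and $\dot\sigma_i$ are $O(1/K)$, and $\dot\sigma_0=O(1/K^2)$. The variables $\xi_i=(\sigma_i-\sigma_0)/N$ satisfy
$$N(K+1)\dot\xi_i=u_i-I_i+O(1/K).\tag{8}$$

*Step 2: the copies.* Put $e_v=\delta_v-\sigma_0-\Theta_v(\xi)$ at the nonterminal vertices of the copies, and $e_v=0$ at the terminals. Let $E=\max|e_v|$ and $W=\frac12\sum e_v^2$. Consider the maximal initial interval on which $E<\tau$ and $\xi$ is in the interior of $Q$. There the line angles of the copies are at most $3\alpha+2\tau+O(1/K)<\theta$ in modulus.

Subtracting the balance equations of $\Theta$ from (1) gives, at each nonterminal vertex,
$$\dot e_v=-\sum_{v'\sim v}c_{vv'}(e_v-e_{v'})+r_v+O(1/K),\qquad c_{vv'}=c_{v'v}\ge\tfrac12 ,$$
where the sum runs over the lines of the copies. Here $r_\pm=\sin(\delta_g-\delta_\pm)-P/2$ has modulus at most $2$, and all other $r_v$ vanish.

Each copy contains a path of at most $h_1$ lines from a vertex with $|e_v|=E$ to a terminal. By the Cauchy–Schwarz inequality, for large $K$,
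$$\dot W\le-\frac{n}{2h_1}E^2+5E .$$
Since $W\le nh_1E^2/2$, we have $\dot W<0$ whenever $W>50h_1^3/n$. As $W(0)=0$, it follows that $E^2\le2W\le100h_1^3/n$. We choose $n$ so that this gives $E\le\tau/2$.

*Step 3: the slow variables.* Each of the $\Lambda$ added paths at terminal $i$ draws a flow within $\tau$ of $\sin\xi_i$. The other lines of the copies draw at most $nh\le\tau\Lambda$ in total. By (8),
$$\Big|\frac{N(K+1)}{\Lambda}\dot\xi_i-\frac{u_i}\Lambda+\sin\xi_i\Big|\le3\tau .$$
Therefore $|\sin\xi_i|\le\|u_i\|/\Lambda+3\tau$. For small $\tau$, this keeps $\xi$ away from the boundary of $Q$, so the interval of Step 2 is $[0,\infty)$. If $u\equiv\Lambda b$, the same inequality gives $\limsup_{t\to\infty}|\sin\xi_i-b_i|\le3\tau$.

Since $G$ is uniformly continuous, for small $\tau$ we conclude that
$$|\delta_+-\delta_-|\le2\tau_0\quad\text{for all }t,\qquad\text{if }|u|_\infty\in\Lambda S,\tag{9}$$
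$$|\delta_+-\delta_--\pi|\le2\tau_0\quad\text{for all large }t,\qquad\text{if }u\equiv\Lambda b,\ b\in B.\tag{10}$$

*Step 4: the generator.* Put $\sigma=\sigma_0+\Theta_+(\xi)$, so that $\sigma(0)=0$ and $\dot\sigma=O(1/K)$. Let $\chi=\delta_g-\sigma$ and $y=\dot\delta_g$.

In case (9), both $\delta_\pm$ are within $3\tau_0$ of $\sigma$. Up to additive errors of size at most $6\tau_0$,
$$\dot\chi=y,\qquad M\dot y=p-Dy-2\sin\chi,\qquad T\dot p=P-p-y/R .$$
The state starts at the equilibrium of this system. With $c=\sqrt{4-P^2}$, the characteristic polynomial is $(Ms^2+Ds+c)(1+Ts)+s/R$. It is nonzero at $s=0$. Elsewhere in $\operatorname{Re}s\ge0$, its quotient by $s(1+Ts)$ has positive real part. The equilibrium is thus exponentially stable. A trajectory that starts at such an equilibrium stays within $O(\tau_0)$ of it under sufficiently small perturbations of size $O(\tau_0)$ [16, Sec. 9.2]. This proves (a).

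In case (10), the electrical output $\sin(\delta_g-\delta_+)+\sin(\delta_g-\delta_-)$ is eventually at most $2\tau_0$ in modulus. The pair $(y,p)$ obeys a stable linear system driven by this output. Hence
$$y=\frac{P}{D+1/R}+O(\tau_0)\qquad\text{for all large }t .$$
Meanwhile, $\delta_\pm-\sigma_0$ is bounded and $\dot\sigma_0=O(1/K^2)$. Thus $\delta_g-\delta_\pm\to\infty$, and Lemma 1 gives (b). ∎

## VI. A Five-Bus System

The size of the grids above depends on the accuracy. An arbitrarily large failure of convexity already occurs at a fixed size.

**Theorem 3.** For all $\varepsilon,\theta\in(0,1]$ and $\bar y>0$, there are a grid (1) on a path of five buses, with two ports, and numbers $\mu_1,\mu_2>0$ such that
$$(\mu_1,0)\in\mathcal U,\qquad(0,\mu_2)\in\mathcal U,\qquad(\varepsilon\mu_1,\varepsilon\mu_2)\notin\mathcal U .$$
All line angles stay in $[-\theta,\theta]$ whenever $|u|_\infty\le(\mu_1,\mu_2)$.

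*Proof.* Let $\rho$ be small, and put $\eta=\rho^5$, $\varphi=\theta/2$ and $\Omega=1+\sqrt3$. Bus 4 is a load, the other buses are generators, and the ports are buses 1 and 2. Take
$$M_1=M_2=M_3=\phi_{12}=\phi_{23}=1,\qquad M_5=\rho^{20},\qquad\phi_{45}=\Omega^2\rho^{20},$$
$$\phi_{34}=\rho^{10},\qquad D_4=\rho^{10}\cos\varphi,\qquad P_3=-P_4=\rho^{10}\sin\varphi .$$
The other injections vanish. Every generator has $D_i=2\eta M_i$, $T_i=\rho$ and $R_i=\rho^{-30}$. The equilibrium angles are $(0,0,0,-\varphi,-\varphi)$.

Put $(\mu_1,\mu_2)=\rho^9(1,6/\varepsilon^2)$, let $|u|_\infty\le(\mu_1,\mu_2)$, and write $u=\rho^9\tilde u$. Let $z=\delta_3-\delta_4-\varphi$. We work on the maximal initial interval on which the generator frequencies are below $1$ in modulus and
$$|\delta_1-\delta_2|,\ |\delta_2-\delta_3|<\rho^{10/3},\qquad|z|<\rho^3,\qquad|\delta_5-\delta_4|<\rho^{17/6}.$$
The implied constants may depend on $\varepsilon$ and $\theta$.

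*Step 1: buses 1–3.* On these buses, the vector $Y=\dot\delta+\rho(p-P)$ satisfies
$$\dot\delta=Y+O(\rho^{10}),\qquad\dot Y=-2\eta Y-L\delta+u+O(\rho^{10}),$$
where $L$ is the Laplacian of the three-bus path. Its eigenvectors are $(1,1,1)$, $(1,0,-1)$ and $(1,-2,1)$, with modal frequencies $\omega_0=0$, $\omega_1=1$ and $\omega_2=\sqrt3$.

The mean of $Y$ is $O(\rho^4)$ and has derivative $O(\rho^9)$. Apply Lemma 2(i) to the other two modes. It shows that the three frequencies and the first two line angles are $O(\rho^4)$, and that
$$\dot\delta_3=\rho^4\operatorname{Re}\sum_{l=0}^2A_le^{\mathrm j\omega_lt}+O(\rho^9).$$
Here $A_l(0)=0$, $A_l=O(1)$, $\dot A_l=O(\rho^5)$, and
$$A_1=-\tfrac12\langle\tilde u_1\rangle_{\eta,1}+O(\rho),\qquad A_2=\tfrac16\langle\tilde u_1-2\tilde u_2\rangle_{\eta,\sqrt3}+O(\rho).\tag{11}$$

*Step 2: bus 4.* With $\beta=\frac12\tan\varphi$, Taylor expansion gives
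$$\dot\delta_4=z-\beta z^2+O(\rho^9),\qquad\dot z+z=\dot\delta_3+\beta z^2+O(\rho^9).$$
Hence $z=O(\rho^4)$. In the second equation, a forcing term $Ce^{\mathrm j\nu t}$ with $C(0)=0$ contributes $Ce^{\mathrm j\nu t}/(1+\mathrm j\nu)+O(\|\dot C\|)$ to $z$. Therefore
$$z=z_1+O(\rho^8),\qquad z_1=\rho^4\operatorname{Re}\sum_{l=0}^2\frac{A_le^{\mathrm j\omega_lt}}{1+\mathrm j\omega_l}.$$
Insert $z^2=z_1^2+O(\rho^{12})$ and solve once more. Up to $O(\rho^9)$, the frequency $\dot\delta_4$ is then a finite sum of tones $Ce^{\mathrm j\nu t}$ with $C=O(\rho^4)$ and $\dot C=O(\rho^9)$. Each $\nu$ has the form $\pm\omega_l\pm\omega_{l'}$. The only tone with $\nu=\Omega$ has amplitude $\rho^8cA_1A_2$, where
$$c=\frac{-\mathrm j\Omega\beta}{2(1+\mathrm j\Omega)(1+\mathrm j)(1+\mathrm j\sqrt3)}\ne0 .$$

*Step 3: bus 5.* Apply Lemma 2(i) with $x=\delta_5-\delta_4$, $y=\dot\delta_5$, $d=-\dot\delta_4$ and $g=O(\rho^{17/2})$. By Lemma 2(ii), the tones with $\nu\ne\Omega$ contribute $O(\rho^9)$ to the average. Thus $x=O(\rho^3)$ and
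$$\rho^{-3}\dot\delta_5=\operatorname{Re}\big(-\mathrm j\Omega c\,e^{\mathrm j\Omega t}\langle A_1A_2\rangle_{\eta,0}\big)+O(\rho^{1/2}).\tag{12}$$
For small $\rho$, all the bounds that define the interval have been strictly improved. They therefore hold for all time, which proves the claim about the line angles.

Set $\bar y=\Omega|c|\rho^3/6$. Generators 1–3 respect this limit. By (11), we have $|A_1A_2|\le1/12+O(\rho)$ when $u_2=0$, and $A_1A_2=O(\rho)$ when $u_1=0$. In both cases generator 5 respects the limit, by (12).

For $u=(\varepsilon\mu_1\cos t,\ \varepsilon\mu_2\cos\sqrt3t)$, equation (11) gives $A_1=-\varepsilon/4+O(\rho)$ and $A_2=-1/\varepsilon+O(\rho)$ for all large $t$. Then $A_1A_2=1/4+O(\rho)$, and generator 5 exceeds the limit. Remark 2 adjusts $\bar y$ to the prescribed value. ∎

**Corollary 2.** On this grid, every convex subset of $\mathcal U$ underestimates the individual limit of at least one port by a factor of at least $1/(2\varepsilon)$.

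*Proof.* The point $(\varepsilon\mu_1,\varepsilon\mu_2)$ is the midpoint of $(2\varepsilon\mu_1,0)$ and $(0,2\varepsilon\mu_2)$. If a convex subset reached at least this far along both axes, it would contain a point above $(\varepsilon\mu_1,\varepsilon\mu_2)$. This is impossible, because $\mathcal U$ is down-closed. ∎

The corollary applies to the convex program of [1] and to every refinement of it that certifies a convex set of bounds.

## VII. Conclusion

The Hausdorff limits of the admissible sets of lossless grids are exactly the nonempty compact down-closed sets. Radial grids with small line angles suffice to obtain all of them. Up to a dilation, so do meshed grids with identical lines and load damping and a single generator. Hence the exact limits of individual buses cannot be combined by any fixed proportional rule, and no convex certificate has a uniform accuracy guarantee, even on five buses.

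The radial examples use very light damping and widely separated parameters, and the meshed examples use large graphs with buses of high degree. It remains open how non-convex the admissible set can be when both the degrees and the parameter ranges are bounded, and which sets can be realized exactly.

## References

[1] D. Lee, L. Aolaritei, T. L. Vu, and K. Turitsyn, "Robustness against disturbances in power systems under frequency constraints," arXiv:1803.00817, 2018.

[2] L. Aolaritei, D. Lee, T. L. Vu, and K. Turitsyn, "A robustness measure of transient stability under operational constraints in power systems," arXiv:1803.02896, 2018.

[3] K. D. Smith, S. Jafarpour, and F. Bullo, "Transient stability of droop-controlled inverter networks with operating constraints," arXiv:1907.05532, 2019.

[4] T. Aschenbruck, W. Esterhuizen, and S. Streif, "Transient stability analysis of power grids with admissible and maximal robust positively invariant sets," arXiv:2101.03882, 2021.

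[5] F. Y. Hou and W. Sun, "Admission region of periodic AI training loads: Analytical boundary in amplitude and frequency (long version)," arXiv:2612.50220, 2026.

[6] B. C. Lesieutre and I. A. Hiskens, "Convexity of the set of feasible injections and revenue adequacy in FTR markets," *IEEE Trans. Power Syst.*, vol. 20, 2005.

[7] D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," arXiv:1512.07315, 2015.

[8] F. Dörfler, M. Chertkov, and F. Bullo, "Synchronization in complex oscillator networks and smart grids," *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013.

[9] L. Schewe, M. Schmidt, and J. Thürauf, "Structural properties of feasible bookings in the European entry–exit gas market system," *4OR*, vol. 18, 2020.

[10] B. Scellier and S. Mishra, "A universal approximation theorem for nonlinear resistive networks," arXiv:2312.15063, 2023.

[11] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Syst.*, vol. 2, 1989.

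[12] A. H. Nayfeh and D. T. Mook, *Nonlinear Oscillations*. Wiley, 1979.

[13] J. J. Sanchez-Gasca *et al.*, "Inclusion of higher order terms for small-signal (modal) analysis: Committee report," *IEEE Trans. Power Syst.*, vol. 20, 2005.

[14] J. R. Carson, "Notes on the theory of modulation," *Proc. IRE*, vol. 10, 1922.

[15] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944, Chs. II and VIII.

[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
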